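# A Three-Phase Segmentation Model Whose Global Minimization Stays NP-Hard under Weak Noise of Fixed Strength

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that, for one fixed choice of gray levels and fidelity parameter, exact minimization of the three-phase piecewise constant Mumford-Shah energy on the square pixel grid remains NP-hard, under randomized reductions, when every pixel of a worst-case image is corrupted by independent noise. The noise must be weak, but its strength does not depend on the size of the image. The same construction gives, unconditionally, noisy images with false local minima that cannot be improved in any window half as wide as the image.

## 1 Introduction

The piecewise constant Mumford-Shah model segments an image by balancing the length of the region boundaries against the fit of each region to a constant gray level. For two given gray levels, Chan, Esedoglu and Nikolova [9] showed that a global minimizer can be found by thresholding the solution of a convex problem. Much effort has since gone into doing the same for three or more phases.

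The usual objection is that multiphase problems are NP-hard. But the images in hardness proofs are delicately balanced, while observed images are noisy, and in the plane there is a specific reason to expect noise to help. In a square of side $L$, independent noise changes the energy difference between two competing segmentations by an amount of order $L$. This is also the order of the largest influence that the rest of the image can exert across the boundary. The noise therefore has a chance of prevailing at every scale. For two phases and a constant image with Gaussian noise of any strength, this is known to make the label of a pixel depend essentially on a bounded neighborhood [2, 15]. If the same exponential locality held for three phases and all images, dynamic programming in windows of logarithmic width would find global minimizers in polynomial time.

In this paper we show that this hope is false. We work with gray images, the four-neighbor perimeter, three fixed gray levels and one fixed fidelity parameter. We find a constant $\delta>0$ such that exact minimization remains NP-hard under any efficiently samplable noise that acts independently on the pixels and moves each by at most $\delta$, except with probability $\delta$. This includes rounded Gaussian noise of small fixed variance, and salt-and-pepper noise of small fixed density. So unless NP = RP, no polynomial time convex formulation and rounding can be exact for most noisy versions of every image. Without any complexity assumption, we also show that the label of a pixel can depend on data at the other end of the image, and that false local minima survive at the scale of the whole image.

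Our approach is to make the minimization itself remove the noise. Each bit is stored in a block that has many equivalent encodings of it, and the minimizer picks the encoding that the noise favors most. The minimum of many nearly independent Gaussian variables fluctuates much less than any one of them. The two values of the bit therefore gain almost the same amount from the noise, and the block behaves like a single site with less noise than its parts. We then build blocks out of blocks.

Section 3 carries this out for an auxiliary binary model. Section 4 embeds that model in the segmentation energy and proves the main results, Theorems 1 and 2.

## 2 Previous Work

Convex relaxations for several phases are studied in [8, 20], with approximation guarantees in [20]. Worst-case hardness for general data terms is proved in [6] by reduction from multiway cut [12]. Planar gadgets like those of Section 4 go back to Barahona [3] and to [12]. An explanation of the practical success of graph cuts in terms of perturbed instances is given in [19].

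Perturbing a worst-case input at random is the smoothed analysis of Spielman and Teng [22]. Beier and Vöcking [4] showed that strong NP-hardness survives noise that is polynomially small in the size of the input. Their result says nothing about noise of fixed strength. Hardness of approximation does not help either: cutting an $n\times n$ image into small squares gives the minimum energy within $\varepsilon n^2$ in linear time, for every fixed $\varepsilon$.

The scaling argument of Section 1 is due to Imry and Ma, and was made rigorous by Aizenman and Wehr [1]. Exponential decay of boundary influence for the homogeneous two-phase model was proved by Ding and Xia [15] and by Aizenman, Harel and Peled [2]. Dario, Harel and Peled [13] treat general planar systems, including inhomogeneous Potts models. They show that boundary conditions have vanishing influence on spatial averages of the labels, and ask what happens at individual sites. Theorem 2 shows that, without translation invariance, there is no decay at individual sites that is uniform over images. It does not settle their Conjecture 2.1, which concerns densities and translation invariant systems.

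Several ingredients are borrowed. The hierarchy that corrects isolated faults at each level follows Gács [16] and Durand, Romashchenko and Shen [14]. Renormalization of a random field with rare bad regions appears in Bricmont and Kupiainen [7], in dimension three, where plain averaging suffices. Splitting a bit into shares is taken from Ishai, Sahai and Wagner [18]. Claim 2 below is an instance of Chatterjee's superconcentration argument [10]. What is new, to our knowledge, is the use of superconcentration to defeat noise of fixed strength in the plane.

## 3 Parity Networks with Noise

Distances in $\mathbf Z^2$ are taken in the maximum norm, and bits are added modulo 2. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable. The letter $C$ denotes absolute constants, and any other dependence is shown by a subscript.

A *network* consists of a finite square in $\mathbf Z^2$, whose points are called *nodes*, and a set of nearest neighbor edges, called *wires*. Each wire $e$ has a weight $w_e\in\{1,\frac1{32}\}$. Each node $x$ has a set $R_x$ of *states*, which is a nonempty affine subspace of the assignments of bits to the wires at $x$. Thus a node can copy, add, invert or fix bits, or let two signals cross. A node with no wires is *empty*, and a node with two wires carrying the same bit is *plain*. A wire is *broken* if its two ends give it different bits. We write $\mathbf 1_e$ for the indicator of this event.

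A *realization* of a network declares each node *good* or *bad*. A *cluster* is a component of the bad nodes, where nodes at distance 1 count as adjacent. A *configuration* $s$ gives a state to each good node, and has energy

$$H(s)=\sum_{x\text{ good}}h_x(s_x)+\sum_{\substack{e=xy\\ x,y\text{ good}}}J_e(s_x,s_y)+\sum_{K\text{ cluster}}V_K(s).\tag{1}$$

We require that changing the state of one node changes $J_e$ by at most $w_e$, and changes $V_K$ by at most the total weight of the wires from that node to $K$. We call this the *capacity condition*.

Each term of (1) matters only up to an additive constant. We normalize $h_x$ to have average zero on $R_x$, and write $J_e=w_e(\mathbf 1_e+d_e)$, where $d_e$ has average zero on $R_x\times R_y$. Then $|d_e|\le3$. We set $h_x=0$ and $d_e=0$ when a node involved is bad.

The *restriction* of a realization to a set $A$ of nodes records which nodes of $A$ are bad, the $h_x$ and $J_e$ inside $A$, and the $V_K$ of those clusters that lie in $A$ together with all their adjacent nodes. A *shift* on $A$ assigns bits to the wires touching $A$ so that, at each $x\in A$, the assignment is a difference of two states. Shifts act on restrictions by translating the states.

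**Definition 1** *A random realization is $(\sigma,\eta)$-regular if the following hold.*

- *(R1) Its restrictions to any two sets at distance at least 2 are independent.*
- *(R2) The law of its restriction to any set $A$ is invariant under all shifts on $A$.*
- *(R3) Each node is bad with probability at most $\sigma^6$. At all states, $\|h_x\|_4\le\sigma$ and $\|g_e\|_4\le\sigma$, where $g_e=d_e-\mathbf Ed_e$.*
- *(R4) For each wire, $\mathbf 1_e+\mathbf Ed_e=\mathrm{const}+\theta_e\mathbf 1_e$ with $|\theta_e-1|\le\eta$.*

Applied to a single node, (R2) gives $\mathbf Eh_x=0$. Applied to the two ends of a wire, it shows that $\mathbf Ed_e$ depends only on whether $e$ is broken, so (R4) is just a bound on $\theta_e$. We always assume $\sigma\le1$ and $\eta\le\frac14$.

**Example:** The obvious way to protect a bit is to repeat it over a $W\times W$ square. Neighboring squares can then be coupled with strength of order $W$, but the noise in a square adds up to order $\sigma W$. Nothing is gained, and a constant factor is lost to the layout. The construction below keeps a coupling of order $W$ and reduces the noise to an arbitrarily small multiple of $\sigma W$.

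**The Block Construction:** Fix a power of four $M\ge256$, and a multiple $T$ of 256 that is large in terms of $M$. Put

$$W=T\sqrt M,\qquad N=W/256 .$$

Let $\mathbb F$ be the field with $M$ elements, let $\mathrm{Tr}:\mathbb F\to\mathbb F_2$ be its trace, and fix $\gamma_1,\dots,\gamma_8\in\mathbb F$ that are linearly independent over $\mathbb F_2$.

We turn a *coarse* network into a *fine* one by replacing each node $X$ with a *block*, also called $X$. A block is a $W\times W$ array of *cells*, surrounded by a frame 20 nodes thick. Each cell is a $D\times D$ square of nodes, where $D\ge20$ is an absolute constant. The cells are grouped into $M$ *tiles* of $T\times T$ cells, indexed by $\tau\in\mathbb F$. We identify $R_X$ affinely with $\mathbb F_2^d$, where $d\le4$. The block contains two circuits.

The *data circuit* stores in each cell, for each $i\le d$, three *shares* $q_{i1},q_{i2},q_{i3}$. The *value* of the cell is $(q_{i1}+q_{i2}+q_{i3})_{i\le d}$. Adjacent cells are forced to have the same value as follows: three separate nodes compute $t_l=q_{il}+q'_{il}$ for $l=1,2,3$, and a fourth imposes $t_1+t_2+t_3=0$.

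For each coarse wire of weight $w$ at $X$, take the $wW/8$ boundary cells just above, or just to the right of, the midpoint of the corresponding side. Each computes from its value the bit that this state of $X$ gives to the wire. It sends the bit through the frame along a straight line of plain nodes, called a *link*, which continues to the facing cell of the next block. Links belong to the data circuit, and the rest of the frame is empty.

Number the layers of the frame $0,\dots,19$ from the outside. The node of a link in layer 10 is its *port*. The 21 wires between the two ports of a link have weight $\frac1{32}$, and all other fine wires have weight 1. Breaking each link of a coarse wire once between its ports therefore costs $wN$.

The *key circuit* is attached to the first two shares, which we call *masks*. It ties each mask to the corresponding masks of the adjacent cells in the same tile. It also has a long range part, which holds a free *key* $\kappa\in\mathbb F$ and imposes, once for each tile $\tau$ and each $i$,

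$$q_{i1}=\mathrm{Tr}(\gamma_{2i-1}\tau\kappa),\qquad q_{i2}=\mathrm{Tr}(\gamma_{2i}\tau\kappa).\tag{2}$$

The long range part is a linear circuit of size $C_M$. For large $T$ we can route it along distinct rows and columns of cells, so that it visits at most $C_MT$ cells and has bounded size in each. If $d=0$ the key circuit is omitted.

Each cell now contains a circuit of bounded size, so it can be drawn, using crossing nodes, with $D$ independent of $M$ and $T$. We draw it so that every wire has at least one plain end. Three properties follow.

- (B1) The assignments of states to the block with no broken wire, which we call *valid*, are parametrized affinely by $(a,\kappa)\in R_X\times\mathbb F$ when $d\ge 1$. When $d=0$ there is just one.
- (B2) Given $a$ and arbitrary masks in the cells, there is exactly one assignment of bits to the data wires in which none is broken and every cell has value $a$. It can be installed without changing the key circuit.
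- (B3) All but $C_MT$ of the nodes and wires are *ordinary*: in valid assignments, the state of the node, or of both ends of the wire, is a function of at most two of the shares of its tile.

To see (B3), take a cell that is interior to its tile and is not visited by the long range part. Every wire in it carries a share or zero. A crossing sees two of these signals, and every other node sees at most one share.

**Good Blocks:** Consider a $(\sigma,\eta)$-regular realization of the fine network. For a block $X$, let $F$ consist of its bad nodes, its nodes with $\max|h_x|>W^{-3}$, and the ends of its internal wires with $\max|g_e|>W^{-3}$. The block is *good* if $F$ has diameter at most 3, and *bad* otherwise. A good block is *perfect* if it has no bad node and all its $|h_x|$ and $|g_e|$ are at most $10^{-5}$. In a perfect block we redefine $F$ to be empty. In every good block, for $W$ large,

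$$\sum_{x\notin F}\max|h_x|+\sum_{e\cap F=\emptyset}\max|g_e|\le\tfrac1{100}.\tag{3}$$

By Markov's inequality, a given node belongs to the original set $F$ with probability at most $C_W\sigma^4$. By (R1), these events are independent for two nodes at distance 4 or more. Hence

$$\mathbf P(X\text{ is bad})\le C_W\sigma^8,\qquad \mathbf P(X\text{ is not perfect})\le CW^2\sigma^4+C_W\sigma^8.\tag{4}$$

Let $X$ be good. If a bad node lies within distance 4 of a port, we move that port outward along its link to layer 0. Links are at least 20 apart, so at most one port moves. All ports are now good nodes. The *core* of $X$ consists of its nonempty nodes other than the link nodes beyond the ports. Since $F$ has diameter at most 3, a cluster that meets the core lies in $F$, avoids layers 0 to 2, and is wired only to nodes of the core.

Let $E_X$ be the sum of the terms of (1) that belong to nodes of the core, wires within the core, and clusters meeting the core. The other terms see the core only through its ports, and changing one port changes them by at most $\frac1{32}$.

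The *zone* of a side of $X$ consists of the cells within $W/8$ of that side along its middle half, together with the adjoining part of the frame. The four zones are far apart, so $F$ meets at most one of them. If it does, that side is *exceptional*.

Now let $z$ be a configuration of the core. Count each link, up to its port, as part of its cell. A cell is *clean* if it contains no node of $F$ and no end of a broken data wire of the core. Adjacent clean cells have equal values. We say that $z$ has *type* $a$ if some row and some column of cells are entirely clean and have value $a$. The type is unique when it exists. A port is *wrong* if its bit is not the one prescribed by the type. If there is no type, all ports count as wrong. Finally, $z$ is *admissible* if it has a type and has no wrong port outside the exceptional side.

Let $v(z)$ be the number of broken wires of the core that avoid $F$. All but at most ten of these have weight 1. The terms $J_e$ and $V_K$ of $E_X$ that touch $F$ have total oscillation at most $C$. So (3) and (R4) give a number $E_X^0$, which includes $\sum_{x\in F}\min h_x$ over the core, such that

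$$E_X(z)\ge E_X^0+\tfrac12v(z)-C,\qquad E_X(z_a)\le E_X^0+C.\tag{5}$$

Here $z_a$ agrees off $F$ with a valid assignment of value $a$, and minimizes $h_x$ at the good nodes of $F$. It is admissible of type $a$, with at most one wrong port.

At most $2v(z)+C$ cells fail to be clean. If $z$ has a type, each wrong port has such a cell in its row or column, and each cell accounts for at most four ports. If $z$ has no type, there are at least $W$ such cells, and at most $W/2$ ports. In both cases

$$\#\{\text{wrong ports}\}\le8v(z)+C.\tag{6}$$

**Claim 1** *Let $W$ be large and let $X$ be good. A configuration that cannot be improved by changing it on the core of $X$ is admissible there.*

**Proof:** Compare its restriction $z$ to the core with $z_a$, where $a$ is the type of $z$, or is arbitrary if there is none. By (5) and (6), $\frac12v(z)-\frac8{32}v(z)\le C$. So only boundedly many cells fail to be clean, and $z$ has a type $a$.

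Take a side that is not exceptional, say the left one. Its zone is crossed by three consecutive clean columns, and by three consecutive clean rows on each side of the links. The middle lines of these triples cut out a rectangle containing all the links of this side. Inside the rectangle, install the data bits given by (B2) for $a$ and the present masks. Cells on the three middle lines do not change, because they and their neighbors are clean and have value $a$. So no wire of the core becomes broken.

Suppose the rectangle contained $v'\ge1$ broken data wires. All are repaired. At most $2v'$ ports change, since the row of a wrong port has a cell in the rectangle that is not clean. By (3), the energy falls by at least $\frac12v'-\frac2{32}v'-\frac2{100}>0$, a contradiction. Thus $v'=0$, and this side has no wrong port. □

**The Gain from the Key:** Let $d\ge1$. Let $\Phi(a,\kappa)$ be the sum of the $h_x$ and $w_eg_e$ over the nodes and wires of the block up to the unmoved ports, evaluated at the valid assignment $(a,\kappa)$. This is defined whether or not the block is good. In a perfect block, (3) shows that a broken wire costs more than the noise can repay. Therefore

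$$\min\{E_X(z):z\text{ admissible of type }a\}=\mathrm{const}+\min_\kappa\Phi(a,\kappa).\tag{7}$$

We must show that the right side hardly depends on $a$. We begin with the Gaussian case.

**Claim 2** *Let $Z_\beta$, $\beta\in\mathbb F$, be independent centered Gaussian variables with variances at most $1/M$, and let*

$$\varphi(Z)=\min_{\kappa\in\mathbb F}\ \sum_\beta Z_\beta(-1)^{\mathrm{Tr}(\beta\kappa)}.$$

*Then $\|\varphi-\mathbf E\varphi\|_4\le C(\log M)^{-1/8}$.*

**Proof:** By continuity we may assume that the variances $s_\beta$ are positive. The minimizing key $\kappa(Z)$ is then almost surely unique, and it is uniform by symmetry. Let $Z^\rho$ be a $\rho$-correlated copy of $Z$. We use two standard facts, for which see [10]. The Gaussian covariance identity gives

$$\operatorname{Var}\varphi=\int_0^1\mathbf E\,\Gamma\big(\kappa(Z)+\kappa(Z^\rho)\big)\,d\rho,\qquad\Gamma(k)=\sum_\beta s_\beta(-1)^{\mathrm{Tr}(\beta k)}.$$

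Hypercontractivity gives $\mathbf P(Z\in A,\,Z^\rho\in B)\le(\mathbf P(Z\in A)\mathbf P(Z\in B))^{1/(1+\rho)}$.

By the second fact, $\kappa(Z)+\kappa(Z^\rho)$ takes each value with probability at most $M^{1-2/(1+\rho)}\le M^{-(1-\rho)/2}$. By Parseval's identity, $\sum_k\Gamma(k)^2=M\sum_\beta s_\beta^2\le1$. The Cauchy-Schwarz inequality now yields

$$\operatorname{Var}\varphi\le\int_0^1M^{-(1-\rho)/4}\,d\rho\le\frac4{\log M}.$$

Since $\varphi$ is a minimum of Gaussian variables of variance at most 1, Gaussian concentration gives $\|\varphi-\mathbf E\varphi\|_6\le C$. The claim follows from $\|\cdot\|_4^4\le\|\cdot\|_2\|\cdot\|_6^3$. □

**Claim 3** *If $T$ is large enough in terms of $M$, then for every $(\sigma,\eta)$-regular realization and all $a,a'$,*

$$\big\|\min_\kappa\Phi(a,\kappa)-\min_\kappa\Phi(a',\kappa)\big\|_4\le C\sigma W(\log M)^{-1/8}.$$

**Proof:** Let $\bar\Phi$ be the average of $\Phi$ over both arguments. Fix $a$ and expand

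$$\frac{\Phi(a,\kappa)-\bar\Phi}{\sigma W}=\sum_\beta Z_\beta(-1)^{\mathrm{Tr}(\beta\kappa)}.$$

By (B1), translations of $a$ and of $\kappa$ are shifts on the block. So (R2) implies that the law of $Z$ does not depend on $a$, and that $\mathbf EZ_\beta Z_{\beta'}=0$ for $\beta\ne\beta'$. In particular, it suffices to bound $\|\varphi(Z)-\mathbf E\varphi(Z)\|_4$.

Each $Z_\beta$ is a sum of contributions from nodes and wires. These are centered and have $L^4$ norm at most $2/W$. By (R1), they have a dependency graph of bounded degree.

Consider an ordinary node or wire in tile $\tau$. The shares there are $q_{i1}$, $q_{i2}$ and $a_i+q_{i1}+q_{i2}$. A single share, or the sum of two distinct shares, always involves a nonzero combination of masks. By (B3) and (2), the term is therefore a constant plus a combination of characters

$$(-1)^{\ell(a)+\mathrm{Tr}(\gamma\tau\kappa)},$$

where $\ell$ is linear and $\gamma$ is one of the 255 nonzero elements of the span of the $\gamma_j$. Subtracting $\bar\Phi$ removes the constant. So the term contributes to $Z_\beta$ only if $\beta=\gamma\tau$ for such a $\gamma$, and each $\beta$ receives ordinary contributions from at most 255 tiles. Hence

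$$\operatorname{Var}Z_\beta\le\frac{CT^2+C_MT}{W^2}=\frac CM+o(1)\qquad(T\to\infty).$$

Take any sequence of blocks and realizations with $M$ fixed and $T\to\infty$. Pass to a subsequence along which these variances converge. Sums of centered variables with a dependency graph of bounded degree are asymptotically normal, provided that their variances converge and the number of terms times the largest third absolute moment tends to zero [11]. For each fixed linear combination of the $Z_\beta$, this product is $O(1/W)$. So $Z$ converges in law to a vector of independent centered Gaussians with variances at most $C/M$.

The fourth cumulant of each $Z_\beta$ is $O(W^2\cdot W^{-4})$. Thus the fourth moments converge as well, and the $Z_\beta^4$ are uniformly integrable. Since $\varphi$ is Lipschitz, $\|\varphi(Z)-\mathbf E\varphi(Z)\|_4$ converges to its Gaussian value, which is bounded by Claim 2. The sequence was arbitrary, so the bound holds uniformly for large $T$. □

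We can now show that the blocks form a realization of the coarse network with half the noise.

**Proposition 1** *There are $M$, $T$ and $\sigma_*>0$ with the following property. For $\sigma\le\sigma_*$, every $(\sigma,\eta)$-regular realization $H$ of the fine network determines a $(\sigma/2,\eta+C\sigma)$-regular realization $H'$ of the coarse network. Its bad nodes are the bad blocks, and*

$$N\,H'(s)=\min\{H(z):z\text{ is admissible of type }s_X\text{ on every good block }X\}.\tag{8}$$

**Proof:** We first construct $H'$. Form one *group* for each coarse wire between good blocks, and one for each coarse cluster. A bad block belongs to the group of its cluster. The part of a link outside the cores belongs to the group of its coarse wire if both blocks are good, and otherwise to the group containing a bad end.

All nonempty nodes of a fine cluster $K$ that misses the cores lie in one group. To see this, recall that $K$ meets each good block in a set of diameter at most 3. A connected part of $K$ within good blocks thus has diameter at most 15, so the bad blocks met by $K$ all lie in one coarse cluster. Suppose next that $K$ contains a node, in a good block $X$, of a link from $X$ to $Y$. Links are far from the corners, so $K$ can leave $X$ only into $Y$. If $Y$ is good, then $K$ stays near this link. If $Y$ is bad, the link is in the group of $Y$.

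It follows that $H=\sum_{X\text{ good}}E_X+\sum_GL_G$ up to a constant, where $L_G$ depends only on the nodes of the group $G$ and the ports adjoining it. Define $Nh_X(a)$ as the minimum of $E_X$ over admissible configurations of type $a$. Define the coarse term of $G$ as

$$\frac1N\min\Big\{L_G+\sum_X\big(E_X(z_X)-Nh_X(s_X)\big)\Big\}.\tag{9}$$

The sum runs over the good blocks whose exceptional side has its links in $G$. The minimum is over the states in $G$ and over admissible $z_X$ of type $s_X$. All other ports carry the bits prescribed by $s$.

Each block has at most one exceptional side, so these minimizations do not interfere with each other, and (8) holds. Each summand in (9) is nonnegative, and it vanishes for some $z_X$ of each type. Changing $s_X$ therefore changes (9) by at most $\frac1{32N}$ times the number of ports of $X$ adjoining $G$. This is the capacity condition.

By the description of the clusters above, the restriction of $H'$ to a set $A$ is a function of the restriction of $H$ to the blocks of $A$. This gives (R1). A shift on $A$ lifts to a shift on these blocks, by translating each $a$ and fixing each key. The lifted shift preserves broken wires and the sets $F$, and it translates types. So it commutes with the construction, which gives (R2).

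For the node terms, (5) shows that $h_X$ has oscillation at most $C/W$ in every good block. In perfect blocks we use (7). After normalizing $h_X$, Claim 3 and (4) give

$$\|h_X\|_4\le C\sigma(\log M)^{-1/8}+C\sigma W^{-1/2}+C_W\sigma^2.\tag{10}$$

Next take a coarse wire $XY$ of weight $w$. For each of its $32wN$ links $\ell$, let $J_\ell(b,b')$ be the minimum of $\sum_e\frac1{32}(\mathbf 1_e+d_e)+\sum_xh_x$ along the part between the unmoved ports, when these carry the bits $b,b'$. This function has bounded oscillation. By (R3) and (R4),

$$32J_\ell=\mathrm{const}+\theta_\ell\mathbf 1_{b\ne b'}+r_\ell,\qquad\theta_\ell=\min_e\theta_e,\qquad\|r_\ell\|_4\le C\sigma.$$

The $r_\ell$ are independent by (R1). Their average therefore has mean $O(\sigma)$, and differs from its mean by at most $C\sigma W^{-1/2}$ in $L^4$.

Let $\bar J$ be the average of the $32J_\ell$. If $X$ and $Y$ are perfect, then $J_{XY}/w=\bar J$ up to a constant. If both are merely good, the same holds with an error of at most $C/W$. Indeed, by (5) and (6), wrong ports can lower the bracket in (9) by at most $C$ below its value with prescribed ports and vanishing summands. The configurations $z_a$ come within $C$ of that value. Also, at most two links contain a bad node or a moved port. Finally, if $X$ or $Y$ is bad, the convention $d_{XY}=0$ causes an error of at most $C$. Using (4), we obtain

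$$\|g_{XY}\|_4\le C\sigma W^{-1/2}+C_W\sigma^2,\qquad|\theta_{XY}-1|\le\eta+C\sigma+C_W\sigma^2.\tag{11}$$

Now choose $M$ large, then $T$ large, and then $\sigma_*$ small. Estimates (4), (10) and (11) give (R3) and (R4). □

From now on $M$ and $T$ are fixed. Note that $N>1$.

## 4 Piecewise Constant Segmentation with Three Phases

Let $f$ be a gray image on an $n\times n$ grid of pixels. For a labeling $u$ with values in $\{1,2,3\}$, the segmentation energy is

$$MS(u)=\#\{\text{nearest neighbor pairs }pp':u(p)\ne u(p')\}+\lambda\sum_p\big(c_{u(p)}-f(p)\big)^2.\tag{12}$$

We take

$$c_1=\tfrac9{20},\qquad c_2=\tfrac12,\qquad c_3=\tfrac{11}{20},\qquad\lambda=400(1-\nu),$$

where $\nu\in(0,\frac12)$ is a small rational constant to be fixed below.

A *$\delta$-noise* turns a clean image $f_0$ into $f(p)=\Psi_p(f_0(p),\omega_p)$. The $\omega_p$ are independent, and

$$\mathbf P\big(|f(p)-f_0(p)|>\delta\big)\le\delta$$

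for every pixel and every clean value in $[0,1]$. The noise need not be centered or identically distributed.

**Nodes as Planar Graphs:** We first represent a node by a graph with labels in $\{1,2,3\}$. Some leaves, called *terminals*, have fixed labels. The cost is the number of *cut* edges, that is, edges whose ends have different labels.

**Claim 4** *For each possible node $x$ there is a graph drawn without crossings in a square, with non-terminal vertices of degree 2 or 3, and with $32w_e$ edges, called legs, leaving through the side of each wire $e$. It has the following properties.*

1. *For any labels at the outer ends of the legs, every minimizing labeling displays some state $s\in R_x$, in the sense that the inner ends of the legs of $e$ all have label $1+s(e)$.*
2. *Apart from the legs, the least cost of displaying $s$ is the same for all $s\in R_x$.*

**Proof:** At first we allow arbitrary degrees and parallel edges. Edges to terminals produce any integer cost on the label of a vertex, up to a constant. In particular, they can confine a vertex to any two labels. We store bits in vertices confined to $\{1,2\}$, so that an edge penalizes unequal bits.

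Suppose two vertices are confined to different pairs of labels, and let $b,b'$ indicate that they take the label common to both pairs. A double edge between them costs $2-2bb'$. This equals $\mathbf 1_{b\ne b'}$ up to terms in one variable, which we cancel. A chain of vertices confined to $\{1,2\},\{1,3\},\{2,3\},\{1,2\}$ therefore penalizes equal bits at its ends.

We can thus produce every quadratic function of bits with even coefficients and a planar interaction graph. The function $2(bb'-2bb''-2b'b''+3b'')$ is nonnegative, and vanishes exactly when $b''=bb'$. So we have AND, NOT and copying, and crossings can be built from these in the plane [21]. Build a planar circuit that tests membership in $R_x$, and penalize a negative output. Multiply all its edges by 1000, and attach the legs, at most 128 in all, to its inputs. Both properties hold.

To reduce the degrees, replace each non-terminal vertex, of degree $\Delta$, by $\Delta$ concentric cycles $A_{1j}B_{1j}A_{2j}B_{2j}\cdots A_{\Delta j}B_{\Delta j}$ and the edges $B_{ij}A_{i,j+1}$. Attach its $i$th edge to $A_{i1}$. This edge, followed by $A_{i1}B_{i1}A_{i2}B_{i2}\cdots$, is the $i$th *spoke*.

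In a minimizing labeling, fewer than $\Delta$ of all these edges are cut, since some constant labeling of the new vertices achieves this. So some spoke and some cycle are uncut, and they have a common label $l$. Each spoke whose outer end is not $l$ has a cut edge before it reaches that cycle. Comparison with the constant labeling $l$ shows that there is exactly one such edge on each of these spokes, and that no other edge is cut. So if $B_{ij}$ has label $l$, then so does $A_{i+1,j}$, and then so does $B_{i+1,j}$. Starting from the uncut spoke, we find that all the new vertices have label $l$. The replacement thus preserves minimizers and minimum costs. □

**Graphs as Gray Images:** Put $t(p)=\frac\lambda{10}(f_0(p)-\frac12)$. Up to a common constant, the three labels cost

$$(1-\nu+t,\ \ 0,\ \ 1-\nu-t)$$

at the pixel $p$. A pixel with $t=-10$ takes label 1, and a pixel with $t=10$ takes label 3, whatever its neighbors do.

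We draw a graph from Claim 4 on a background with $t=-10$. Edges are drawn as paths one pixel wide, with no unintended contacts. Terminals with labels 1 and 3 are single pixels with $t=-10$ and $t=10$. Every other pixel of the drawing gets $t=b/2$, where $b$ is its number of background neighbors. Suppose such a pixel has $j=4-b$ neighbors in the drawing. Counting its edges to the background, labels 1 and 3 then cost the same, and label 2 costs

$$1-\tfrac j2+\nu\tag{13}$$

more. So the pixels of a path are neutral up to $\nu$.

A vertex of degree 3 is given a fourth arm, a dead-end path of $\lceil1/\nu\rceil$ pixels. The least cost of this arm is 1 if the vertex has label 2, and 0 otherwise. By (13) with $j=4$, the vertex is then also neutral up to $\nu$.

A terminal with label 2 is a $3\times3$ square of pixels, attached at the middle of a side. By (13), constant labels 1 or 3 on it cost $\frac72-9\nu$ more than label 2. A nonconstant labeling costs at least $2-4\nu$ more. For small $\nu$, it therefore takes label 2 whatever its neighbor does.

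There are only finitely many graphs to draw. Folding up the arms, we can fit each in a square of common side $S\le C\nu^{-1/2}$, with the legs at standard positions and the rest of the border in the background. The number of drawn pixels outside the arms is at most $C\nu^{-1/2}$. After minimizing over the pixels that are not vertices, the energy is thus the number of cut edges, up to a constant and an error of at most $C\sqrt\nu$. The images use at most six gray values, all in $[0,1]$.

**The Complete Image:** Given a network $\mathcal N_k$, apply the block construction $k$ times to obtain $\mathcal N_{k-1},\dots,\mathcal N_0$. Choose an independent uniform bit $\xi_e$ for each wire of $\mathcal N_0$. The clean image $f_0$ shows, in the square of each node $x$ of $\mathcal N_0$, the drawing for the translated set of states $R_x+\xi$. Each node of $\mathcal N_k$ then occupies a square of side $S(DW+40)^k$ pixels. The image can be generated in time polynomial in its size.

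**Proposition 2** *For every sufficiently small $\sigma>0$ there are $\nu$ and $\delta>0$ such that the following holds for every network $\mathcal N_k$, every $k\ge1$ and every $\delta$-noise. The pair $(\xi,f)$ determines a $(2^{-k}\sigma,C\sigma)$-regular realization $H_k$ of $\mathcal N_k$, with these properties.*

1. *Every configuration $s$ has a labeling $u_s$ with $MS(u_s)=32N^kH_k(s)$. For every labeling $u'$ there is a configuration $s'$ with $32N^kH_k(s')\le MS(u')$, such that $s'_X=s_X$ at each good node $X$ on whose square $u'=u_s$.*
2. *Every global minimizer $u$ of $MS$ determines a global minimizer $s$ of $H_k$. For each node $X$ and wire $e$ at $X$, we can compute from $\xi$ a pixel $p$ in the square of $X$ and a bit $\zeta$ with the following property. Outside an event of probability at most $\sigma$, the node $X$ is good and $u(p)-1$ is the bit $s_X(e)+\zeta$ for every such $u$.*

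**Proof:** Call a node of $\mathcal N_0$ good if $|f-f_0|\le\delta$ throughout its square. In a good square the energy differs from the cost of the graph by a constant plus at most $C\sqrt\nu+CS^2\delta$. The cost of the graph is an integer. So, for small $\nu$ and then small $\delta$, Claim 4 has the following consequence. Any labeling that is optimal in the square, given the labels outside, has background label 1 and displays $s_x+\xi$ for some $s_x\in R_x$. Call labelings with these two properties admissible of type $s_x$.

Define $32h_x(s_x)$ as the least energy of such a labeling, leaving out the legs. Define $32J_e$ by minimizing along the legs of $e$. Define $32V_K$ by minimizing over the squares of the cluster $K$ and the legs that lead to it. These terms form a realization $H_0$. The capacity condition holds because there are $32w_e$ legs, and $32H_0(s)$ is the minimum of $MS$ over admissible labelings of type $s$.

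Choose $\nu$ and then $\delta$ so that $|h_x|,|d_e|\le\sigma/2$ and $S^2\delta\le\sigma^6$. This gives (R3), and (R4) with $\eta=\sigma$. The restriction of $H_0$ to $A$ depends only on the $\omega_p$ in the squares of $A$ and the $\xi_e$ on wires touching $A$. This gives (R1). Adding a shift on $A$ to $\xi$ preserves the law of $\xi$ and leaves the drawings in $A$ unchanged, while it translates the types. This gives (R2).

Now apply Proposition 1 repeatedly to obtain $H_1,\dots,H_k$. The noise halves at each step, and $\eta$ stays below $C\sigma\le\frac14$.

The labeling $u_s$ is obtained by attaining the minimum in (8) at each level, and then in the definition of $H_0$. Given $u'$, make it admissible by reoptimizing each good square on which it is not, and pass to the types. At each higher level do the same with the cores, using Claim 1. This never raises the energy, and it changes nothing in the square of a node of $\mathcal N_k$ on which $u'=u_s$. This proves the first property.

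A global minimizer is already admissible at every level, and its types minimize every $H_j$. To read the bit $s_X(e)$, choose a link of $e$ in the block $X$. If the block is perfect, the port of this link is a good plain node of $\mathcal N_{k-1}$ carrying that bit. Repeat with the block of this node, and so on. At level 0 we read the inner end of a leg, and $\zeta$ is the bit of $\xi$ on its wire. By (4), the probability that one of the blocks used is not perfect is at most $\sum_jC_W(2^{-j}\sigma)^4\le\sigma$. □

We can now prove the main result. The constants $\lambda$ and $\delta$ in both theorems come from Proposition 2, applied with one sufficiently small absolute value of $\sigma$.

**Theorem 1** *There are a rational $\lambda\in(200,400)$ and $\delta>0$ with the following property. Fix any $\delta$-noise with rational outputs that can be sampled in polynomial time. Suppose that a randomized polynomial time algorithm returns a global minimizer of (12) with probability at least $\frac12$, over the noise and its own choices, for every clean square image with at most six rational gray values in $[0,1]$. Then NP = RP. This holds even if the algorithm is also given the clean image.*

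**Proof:** There is $\varepsilon_0>0$ such that it is NP-hard to distinguish, given a graph of maximum degree 3 and a number $r$, whether its maximum cut has size at least $r$ or at most $(1-\varepsilon_0)r$; see [5]. Take such a graph with $m$ edges and no isolated vertices. Let $\mathrm{OPT}\ge m/2$ be the size of its maximum cut.

Draw the graph as a network $\mathcal N_k$ of side $O(m)$, with all weights equal to 1. A vertex becomes a node whose bits are all equal. An edge becomes a chain of plain nodes and crossings containing one inverter. For given bits at the vertices, the least number of broken wires is the number of edges whose ends have equal bits. So the overall minimum is $B_*=m-\mathrm{OPT}$.

By (R3), we can choose $k=O(\log m)$ so that, with probability at least $0.99$, the realization $H_k$ has no bad node and

$$\sum_x\max|h_x|+\sum_e\max|g_e|\le1.$$

The image then has size polynomial in $m$. Generate it, add the noise, and run the algorithm.

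Suppose that the event above occurs and that the algorithm returns a global minimizer. The corresponding minimizer of $H_k$ has $B$ broken wires, where

$$(1-C\sigma)B\le(1+C\sigma)B_*+2.$$

Its vertex bits therefore define a cut of size at least $\mathrm{OPT}-C\sigma m-3$. Read these bits as in Proposition 2. There are at most $2m$ vertices, so with probability at least $0.99$ no more than $200\sigma m$ are misread. Each of them affects at most three edges.

With probability at least $0.48$, we thus obtain a cut of size at least $\mathrm{OPT}-C\sigma m-3$. For small $\sigma$ and large $m$, this exceeds $(1-\varepsilon_0)\mathrm{OPT}$. Accepting exactly when the cut found is larger than $(1-\varepsilon_0)r$ solves the NP-hard problem with one-sided error. □

A sampling error of $0.01$ in total variation for the whole image does not affect this proof. So the theorem covers Gaussian noise of any sufficiently small fixed variance, rounded to any sufficiently fine precision of polynomially many bits. For two phases, the corresponding problem is solvable in polynomial time for every image [17].

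**Local Minima:** The same construction shows, with no complexity assumption, that weak noise neither localizes the problem nor removes its false minima.

**Theorem 2** *With the same $\lambda$ and $\delta$, there is $\alpha>0$ such that the following holds for every $\delta$-noise and infinitely many $n$. There are two clean $n\times n$ images that agree within distance $n/2$ of some pixel $p$. If both are corrupted using the same variables $\omega$, then with probability at least $0.9$:*

1. *Every global minimizer for the first noisy image differs at $p$ from every global minimizer for the second.*
2. *The second noisy image has a labeling that cannot be improved by any change confined to a square of side $n/2$, but whose energy exceeds the minimum by at least $n^\alpha$.*

**Proof:** Let $\mathcal N_k$ be a $10\times10$ network that is empty except for a path along one row. The first nine nodes of the path copy a free bit and are joined by wires of weight 1. The last wire has weight $\frac1{32}$. The tenth node fixes its bit to be $b$, where $b=0$ for the first image and $b=1$ for the second. Use the same $\xi$ on common wires. The two images then differ only in the square of the tenth node.

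Let $k$ be large. With probability at least $0.99$, both realizations $H_k$ have no bad node and satisfy $\sum\max|h_x|+\sum\max|g_e|\le\frac1{200}$. A broken wire costs at least $\frac3{128}$, so the only minimizer has all its bits equal to $b$. Let $p$ be the pixel that reads the bit of the first node. Proposition 2 gives the first assertion, apart from an additional event of probability at most $2\sigma$.

For $b=1$, let $s$ give bit 0 to the first nine nodes, so that only the light wire is broken. Then $MS(u_s)$ exceeds the minimum by at least $32N^k(\frac3{128}-\frac1{100})$. Since $n=10S(DW+40)^k$, this is at least $n^\alpha$ for a fixed $\alpha>0$ and all large $k$.

Suppose that $u'$ differs from $u_s$ only in a square of side $n/2$. This square misses one of the first nine nodes, so the configuration $s'$ from Proposition 2 has bit 0 there. Either $s'=s$, or $s'$ breaks a wire of weight 1. In both cases $H_k(s')\ge H_k(s)$, and hence $MS(u')\ge MS(u_s)$.

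These probabilities were averaged over $\xi$. Some fixed $\xi$ does at least as well, and it determines the two clean images and the pixel $p$. □

**Remark:** The theorems concern exact minimization of the discrete energy (12), with given gray levels and one value of $\lambda$. The constant $\delta$ is very small and the clean images are artificial, so nothing is claimed about strong noise or natural images. What follows is that, unless NP = RP, weak pixelwise noise alone cannot justify an efficient exact method for three phases. Such a method has to use some further property of the underlying image or of the parameters.
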